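# Efficient Universal Representation of Permutation-Invariant Functions with Linear Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuous function on multisets of at most $N$ vectors in $[0,1]^D$ can be written as $\rho(\sum_x\phi(x))$ with latent dimension $O(DN)$. The known proofs give no efficient way to evaluate the decoder $\rho$. Tabaghi and Wang proposed a deterministic encoder with a simple decoder, but it requires the input to be *identifiable*, and we show that it fails on general multisets.

We prove that linear latent dimension and efficient decoding can be achieved together on all multisets. We construct $D+1$ explicit Lipschitz maps $[0,1]^D\to\mathbb C$, independent of $N$, whose power sums form an injective encoder of latent dimension $2(D+1)N$. The encoder and its inverse can be computed to $b$ bits, from inexact data, in deterministic time polynomial in $N$, $D$ and $b$. No separation or genericity of the input is assumed. Hence a multiset function is computable in polynomial time if and only if it has a polynomial-time decoder for this one encoder. We also give a polynomial encoder of latent dimension $O(DN)$ that can be inverted efficiently in exact arithmetic, and an application to tensor functions.

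## 1 Introduction

Point clouds, molecules and graph neighborhoods are unordered collections of vectors. The standard model for functions of such data is the sum-decomposition of Zaheer et al. (2017),
$$f(X)=\rho\circ\Phi(X),\qquad \Phi(X)=\sum_{x\in X}\phi(x)\in\mathbb R^M .$$
If $\Phi$ is injective, then every $f$ has this form, with $\rho=f\circ\Phi^{-1}$. For scalars, the first $N$ power sums give the optimal latent dimension $M=N$ (Wagstaff et al., 2022). They are also easy to invert, by finding the roots of one polynomial. An easy function of scalars therefore has an easy decoder.

For vectors, only the dimension is understood. Generic encoders are injective with $M=2DN+1$ (Dym and Gortler, 2022; Amir et al., 2023). A fixed continuous encoder needs $M\ge DN$, and $M\ge D(N-1)$ is needed even if the encoder may depend on $f$ (Syed et al., 2026). The upper bounds come from dimension counting, and the continuity of the decoder comes from compactness. They leave open whether pooling into $O(DN)$ coordinates must turn some easy functions into intractable ones.

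Tabaghi and Wang (2023) took a constructive route. They label elements with a scalar *identifier* and obtain a deterministic encoder of dimension $2DN$, decoded by root finding and sorting. This works whenever the identifier separates the distinct elements of the input. Their extension to all multisets does not hold (Proposition 1). In this paper we keep their architecture and change the identifiers.

**Contributions.**

1. We construct an explicit Lipschitz encoder of latent dimension $2(D+1)N$ such that $\Phi$ and $\Phi^{-1}$ are both computable in polynomial time, on all multisets and from inexact data (Theorem 2). This is our main result. The dimension is within a factor $2+2/D$ of the lower bound for arbitrary fixed continuous encoders.
2. We deduce that this encoder is universal for efficient computation. Every polynomial-time multiset function has a decoder that is continuous and polynomial-time on the entire latent space (Theorem 3). Consequences follow for ReLU networks and for tensors.
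3. We give a polynomial encoder of latent dimension $O(DN)$ whose inversion takes $O(D)$ univariate root extractions and polynomially many arithmetic operations (Theorem 1).

We know of no earlier sum encoder of dimension $O(DN)$ that has a polynomial-time inverse on all multisets, in either model of computation.

**More on related work.** Wang et al. (2024) give structured encoders of polynomial width. Dym et al. (2025) show that any $N(D-1)+1$ projections in general position determine a multiset, which gives an explicit encoder of dimension $O(DN^2)$. See also Lester and Sørensen (2026). Power sums of linear projections cannot reach $O(DN)$, by Proposition 1. Multivariate Prony methods (Kunis et al., 2016; Sauer, 2017) use far more moments in the worst case. Bhattacharyya (2026) proves efficient universality for Boolean inputs, using many rounds of pooling. The exponential lower bound of Zweig and Bruna (2022) concerns complex-analytic networks and does not apply here.

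Our main construction draws on the superposition theorems. The use of $D+1$ maps with one-dimensional images goes back to Kolmogorov (1956). Families of separated boxes appear in Kolmogorov (1957), and Fridman (1967) made the inner functions Lipschitz. The 1957 theorem, combined with power sums, already gives an injective encoder of dimension $(2D+1)N$, and it has a computable version (Brattka, 2007). Its proof iterates over rapidly shrinking scales, and we know no polynomial bound for the resulting inverse. Our identifiers can be read directly at a single scale.

The decoder of Theorem 1 links partial records along an expander graph. This device comes from sparse recovery (Gilbert et al., 2017; Larsen et al., 2016).

**Organization.** Section 2 reviews the power-sum model and defines efficiency. Section 3 treats polynomial identifiers, Section 4 contains the main results, and Section 5 applies them to tensors. The proofs are in the Appendix.

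**Notations.** We write $[N]=\{1,\dots,N\}$ and $\mathrm i=\sqrt{-1}$. Vectors carry the maximum norm $\|\cdot\|$, and $\log$ has base two. Multisets are written with double braces. We let $\mathbb X_{D,N}$ be the collection of multisets of between $1$ and $N$ elements of $[0,1]^D$. Two multisets are *within $\varepsilon$* if they have the same size and some bijection between them moves no element by more than $\varepsilon$.

## 2 Review of the Power-sum Model and Its Identifiers

**Definition 1.** Let $r_1,\dots,r_m$ be complex-valued functions, called *identifiers*. Their *power-sum encoder* is
$$\phi(x)=\big(r_j(x)^n\big)_{j\in[m],\,n\in[N]},\qquad \Phi(X)=\sum_{x\in X}\phi(x)\in\mathbb C^{m\times N}.$$
Its latent dimension is $2mN$. The multiset $r_j(X)=\{\{r_j(x):x\in X\}\}$ is the $j$-th *shadow* of $X$.

Row $j$ of $\Phi(X)$ determines the $j$-th shadow, padded with zeros to size $N$. This step is effective.

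**Fact 1.** There is a constant $C$ with the following property. Suppose the first $N$ power sums of $N$ numbers in the closed unit disc are given with error at most $2^{-CN(b+\log 2N)}$. Then a deterministic polynomial-time algorithm finds the multiset of these numbers within $2^{-b}$.

Indeed, Newton's identities turn an error $\eta$ in the power sums into an error $(2N)^{O(N)}\eta$ in the coefficients of the monic polynomial with these roots. The roots then move by at most $(2N)^{O(1)}\eta^{1/N}$ (Bhatia et al., 1990). They can be approximated, with multiplicities, in polynomial time (Pan, 2002).

We use the bit model of real computation (Ko, 1991), uniformly in the size parameters.

**Definition 2.** A family of maps $g=g_{D,N}$ is *efficient* if there are a polynomial $P$ and a deterministic algorithm as follows. The input consists of $D,N,b$ and any rational approximation, within $2^{-P(D,N,b)}$, of a point $x$ in the domain. The output is a rational approximation of $g(x)$ within $2^{-b}$. The running time is polynomial in $D,N,b$ and the input length. Multisets are presented as lists in arbitrary order.

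Efficient maps are uniformly continuous, and compositions of efficient maps are efficient.

By Fact 1, the remaining difficulty is to reassemble $X$ from its shadows. Tabaghi and Wang take $r_d(x)=x_d+\mathrm i\,l(x)$ for $d\in[D]$ and match the shadows by their imaginary parts. For $l$ they choose the linear form whose coefficients are the logarithms of distinct primes. It is injective on $\mathbb Q^D$.

**Proposition 1.** Let $D\ge3$.

1. If $N\ge 3$, the encoder of Tabaghi and Wang takes the same value on two different $N$-element multisets in $[0,1]^D$.
2. If a power-sum encoder with $m$ real-linear identifiers is injective on $\mathbb X_{D,N}$, then $m>\lfloor (D-1)/2\rfloor\log N$.

**Remark 1.** The distance to one of the two multisets in part 1 is a continuous function with no decoder. Thus Theorem 6 in the October 2023 version of Tabaghi and Wang is false as stated. Its proof extends a continuous function from a dense subset, which requires uniform continuity. Their Theorem 5, on identifiable multisets, is unaffected. Part 2 is the classical switching argument, as used by Dym et al. (2025). It shows that linear latent dimension requires nonlinear identifiers.

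## 3 Warmup: Polynomial Identifiers in Exact Arithmetic

For $D\geq 2$, no continuous scalar identifier avoids all collisions. However, a set $S$ has only $D|S|$ degrees of freedom with which to create them. Let
$$\lambda_t(x)=\sum_{d\in[D]}x_d\,t^{d-1},\qquad l_j(x)=\sum_{t\in[DN^2]}\ \sum_{n\in[N]}\theta_{j,t,n}\,\lambda_t(x)^n\quad (j\in[J]),$$
where the real numbers $\theta_{j,t,n}$ are algebraically independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, we may take the numbers $e^{\sqrt p}$ for consecutive primes $p$.

**Lemma 1.** Every set $S\subset\mathbb R^D$ with $|S|\le N$ satisfies
$$\sum_{j\in[J]}\big(|S|-|l_j(S)|\big)\le D|S| .$$

It follows that some element of $S$ is separated from all the others by all but $2D$ of the $l_j$. The decoder finds such an element, removes it, and repeats.

**Theorem 1.** There are at most $270D$ polynomial identifiers of degree at most $N$ whose power-sum encoder is efficient on $\mathbb X_{D,N}$ and has the following property. Every multiset $X$ of at most $N$ vectors in $\mathbb R^D$ can be recovered from $|X|$ and $\Phi(X)$ using $\mathrm{poly}(D,N)$ exact arithmetic operations and comparisons, together with the roots of one univariate polynomial of degree at most $N$ per identifier.

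Including the coordinate $|X|=\sum_x 1$, the latent dimension is at most $540DN+1$. This decoder tests real numbers for equality, and we do not claim that it is efficient in the sense of Definition 2. The next construction tolerates inexact data and has a much smaller dimension.

## 4 Sum-decomposable Models with Self-certifying Identifiers

We avoid matching the shadows altogether. At each scale, a single value $r_j(x)$ will either reveal the location of $x$ or visibly abstain. It will never indicate a wrong location.

The construction keeps each finite approximation of $r_j$ on the lines of a planar grid. On each box in a family of disjoint small boxes, the map leaves the previous grid along a short vertical segment. The horizontal position of that segment names the box. With $D+1$ families, every point lies in some box. The heights along the segments form a partition of unity, which lets us recover multiplicities.

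From now on, put
$$m=D+1,\qquad A_1=64m,\qquad A_{k+1}=A_k^3,\qquad R_k=A_k^{D+2}.$$

**Proposition 2.** There are efficient $1$-Lipschitz maps $r_1,\dots,r_m$ from $[0,1]^D$ to the closed unit disc, together with a *reading rule* for each level $k\ge1$. The rule sends $z\in\mathbb Q+\mathrm i\mathbb Q$ either to nothing or to a *report* $(p,w)$, consisting of a point $p\in[0,1]^D$ and a weight $w>0$. It runs in time polynomial in $D$, $\log A_k$ and the length of $z$.

If $x\in[0,1]^D$ and $|z_j-r_j(x)|\le R_k^{-4}$ for all $j\in[m]$, then:

1. every report $(p,w)$ read from some $z_j$ satisfies $\|p-x\|\le 1/A_k$;
2. the total weight read from $z_1,\dots,z_m$ differs from $1$ by at most $2m^2/A_k$.

Moreover, a number of modulus at most $R_k^{-4}$ gives no report.

These identifiers do not depend on $N$. Larger multisets only require more power sums.

**Theorem 2.** The power-sum encoder $\Phi:\mathbb X_{D,N}\to\mathbb R^{2(D+1)N}$ of these identifiers is injective. Both $\Phi$ and $\Phi^{-1}$ are efficient. To recover $X$ within $2^{-b}$, it suffices to know each coordinate of $\Phi(X)$ to $O\big(DN(b+\log 2DN)\big)$ bits.

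The bounds are uniform over all inputs, including those with repeated or arbitrarily close elements.

### 4.1 Towards an Efficient Decoder on the Whole Latent Space

Theorem 2 defines $f\circ\Phi^{-1}$ only on the image of $\Phi$. A decoder should also accept latent vectors outside this image, since an approximate encoder produces them. This costs only polynomial overhead.

**Theorem 3.** Let $M=2(D+1)N$, let $\Phi$ be as in Theorem 2, and let $f:\mathbb X_{D,N}\to\mathbb R$.

1. There is $\rho:\mathbb R^M\to\mathbb R$ with $f=\rho\circ\Phi$. If $f$ is continuous, then $\rho$ can be chosen continuous.
2. A family $f$ is efficient if and only if $f=\rho\circ\Phi$ for a family $\rho$ that is efficient on all of $\mathbb R^M$.

**Corollary 1.** Let $f$ be efficient. For every $b$ there are ReLU networks $\tilde\phi:\mathbb R^D\to\mathbb R^{2(D+1)N}$ and $\tilde\rho$, of size $\mathrm{poly}(D,N,b)$, such that
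$$\forall X\in\mathbb X_{D,N}:\quad\Big|f(X)-\tilde\rho\Big(\sum_{x\in X}\tilde\phi(x)\Big)\Big|\le2^{-b}.$$

## 5 Functions of Identifiable Tensors

Let $T\in[0,1]^{N^K\times D}$ be a tensor of order $K$ on $N$ nodes. As in Tabaghi and Wang (2023), suppose an equivariant identifier assigns labels $l_1(T),\dots,l_N(T)\in[0,1]^L$ to the nodes. Their nested model multiplies the dimension by more than $2N$ at each level for rational labels, and it does not guarantee a continuous decoder. A quantitative form of identifiability gives an efficient decoder after a single sum. Here "efficient" allows polynomials in $N^K,K,D,L,s$ and $b$.

**Corollary 2.** Let $f$ be an efficient permutation-invariant tensor function. There are an efficient encoder $\phi$ of latent dimension $2(KL+D+1)N^K$ and a decoder $\rho$, efficient on the whole latent space, such that
$$f(T)=\rho\Big(\sum_{n_1,\dots,n_K\in[N]}\phi\big(l_{n_1}(T),\dots,l_{n_K}(T),T_{n_1\dots n_K}\big)\Big)$$
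whenever the labels of $T$ are pairwise at least $2^{-s}$ apart.

## 6 Conclusion

One sum of $2(D+1)N$ explicit features preserves a multiset in a form that can be read back in polynomial time. Restricting Deep Sets to linear latent dimension therefore loses no polynomial-time multiset function.

Three questions remain. Our dimension exceeds the generic bound $2DN+1$ by $2N-1$, and we do not know whether efficient decoding needs any excess. The required precision is larger than the output precision by a factor of order $DN$, which may be improvable. Finally, we do not know whether a smooth encoder of dimension $O(DN)$ can be inverted efficiently from inexact data.

## A Proof of Proposition 1

Let $c$ be the center of the cube, and let $t>0$ be small.

**Part 1.** Write $l(x)=\sum_d a_dx_d$, where all $a_d\ne0$. For a permutation $\sigma$ of $\{1,2,3\}$, let
$$x^\sigma=c+t\big(\sigma(1)/a_1,\ \sigma(2)/a_2,\ \sigma(3)/a_3,\ 0,\dots,0\big).$$
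All six points have the same value of $l$. For each $d\le 3$, the number $\sigma(d)$ takes each value once over the even permutations and once over the odd ones. The even and odd triples are therefore different sets with the same shadows. Add $N-3$ common points to both.

**Part 2.** Put $g=\lfloor(D-1)/2\rfloor$ and $k=\lfloor\log N\rfloor+1$, and suppose $m\le gk$. Split the identifiers into $k$ groups of size at most $g$. Since $2g<D$, group $a$ vanishes on some vector $u_a\ne0$. After changing signs, some linear functional is positive on all the $u_a$.

Form two multisets from the points $c+t\sum_{a\in I}u_a$, with $I\subseteq[k]$ of even and of odd size respectively. Both have size $2^{k-1}\le N$, and only the first contains $c$. Toggling $a$ in $I$ matches their shadows for every identifier in group $a$. So the encoder is not injective. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

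Two distinct points have the same value of $\lambda_t$ for at most $D-1$ values of $t$. Hence some $\lambda_t$ with $t\in[DN^2]$ is injective on $S$.

Let $F$ be the field generated over $\mathbb Q$ by the coordinates of the points of $S$. Its transcendence degree is at most $D|S|$. For each $j$, choose a spanning tree on every fiber of $l_j$ in $S$. The edges $xy$ give $|S|-|l_j(S)|$ equations $l_j(x)-l_j(y)=0$. These are linear in the numbers $\theta_{j,\cdot,\cdot}$, with coefficients in $F$.

The equations are linearly independent. Otherwise, since the edges form a forest, we would get weights $\omega_x$, not all zero, with $\sum_{x\in S}\omega_x\lambda_t(x)^n=0$ for $0\le n\le N$. This contradicts the invertibility of a Vandermonde matrix.

Different $j$ involve different variables. Let $E$ be the total number of equations and $V$ the number of coefficients $\theta$. Then $F(\theta)$ has transcendence degree at most $V-E$ over $F$. Algebraic independence over $\mathbb Q$ gives $V\le D|S|+V-E$, so $E\le D|S|$. ∎

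### B.2 The encoder

Let $J$ be the least perfect square greater than $40D$, so that $J\le54D$. The Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $J$ vertices with second eigenvalue at most $5\sqrt2$ (Hoory et al., 2006, Section 8). Thus every vertex set $U$ with $|U|\le J/2$ has at least
$$\tfrac12(8-5\sqrt2)|U|\ge0.46|U|$$
outgoing edges. Number the vertices by $[J]$.

Take the identifier $l_j+\mathrm i\,l_{j'}$ for each edge $jj'$ with $j<j'$, and the identifier $l_j+\mathrm i\,\lambda_j$ for each vertex $j$. There are at most $5J\le270D$ of them. Their formulas have polynomial size and efficiently computable coefficients, so the encoder is efficient.

### B.3 The decoder

From $|X|$ and $\Phi(X)$, Newton's identities and root extraction give all the shadows. Regard each shadow as a list of pairs of real numbers. For $a\in l_j(X)$, call $(j,a)$ *pure* if, in each list involving $l_j$, all pairs with $l_j$-entry $a$ agree in their other entry.

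A *search* begins by assigning a value $a\in l_j(X)$ to a vertex $j$. Whenever a vertex and its assigned value form a pure pair, the lists determine a value of $\lambda$ at that vertex and a value of $l$ at each neighbor. Record the former and assign the latter. Process each vertex at most once.

*Every search is sound.* Fix any $x\in X$ that has the starting value. By induction and purity, every assigned or recorded value is the corresponding value at $x$. If $D$ values $\lambda_j(x)$ are recorded, a Vandermonde system therefore gives $x$.

*Some search succeeds.* Let $S$ be the set of distinct elements of $X$. At most $2(|S|-|l_j(S)|)$ points share their $l_j$-value with another point of $S$. By Lemma 1, there is $x\in S$ for which this happens only for $j$ in a set $B$ with $|B|\le2D$. For $j\notin B$, the pair $(j,l_j(x))$ is pure.

Deleting $B$ from the graph leaves a component with more than $J/2$ vertices. Otherwise, summing the outgoing edges of all components would give
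$$0.46\cdot38D\le0.46(J-|B|)\le8|B|\le16D,$$
which is false. A search started in this component with the value of $x$ records more than $J/2>D$ values.

Try all of the at most $JN$ starting pairs. When an element is found, delete one copy of its pair from each list, and repeat on the remaining multiset. There are at most $N$ rounds, each using polynomially many operations. ∎

## C Proof of Proposition 2

Write $\langle t\rangle=\max(0,\min(1,t))$. We use the relations $R_{k+1}=R_k^3$ and $R_k\ge A_k^3$.

### C.1 Cells, slots and cores

Call the elements of $[m]$ *colors*. At level $k$, divide $[0,1]$ into $A_k$ closed *cells* of equal length. Call the length $A_k^{-2}$ a *unit*, so that a cell has $A_k$ units.

Each cell has a distinguished color, its *heir*. The cell is divided from left to right into $m$ *slots*, of colors $1,\dots,m$. The slot of the heir has $A_k-7D$ units, and each other slot has $7$ units. The *core* of a slot is the closed interval left after removing three units from each end.

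Every level-1 cell has heir $1$. Since $A_{k+1}=A_k^3$, each level-$(k+1)$ cell lies in a unique level-$k$ slot. The color of that slot is its heir.

Define a continuous map $q_{j,k}:[0,1]\to[0,1]$ as follows. On a cell $[a,a']$, it equals $a$ to the left of the core of color $j$, equals $a'$ to the right of that core, and is affine on the core. It has three properties.

- **(Q1)** It maps each cell of level at most $k$ into itself.
- **(Q2)** Away from the cores of color $j$, it is locally constant with values in $A_k^{-1}\mathbb Z$. In particular, it is constant on each slot of another color.
- **(Q3)** Its slope is at most $A_k$. In a cell with heir $j$, its slope is at most $A_k/(A_k-7D-6)\le1+14m/A_k$.

Let $Q_{j,k}$ apply $q_{j,k}$ to each coordinate. Let $C_{j,k}$ be the union of the level-$k$ cores of color $j$, and put
$$e_{j,k}(x)=A_k^2\min_{d\in[D]}\operatorname{dist}(x_d,C_{j,k}),\qquad \beta_{j,k}(x)=\frac{\langle e_{j,k}(x)-2\rangle}{\sum_{j'\in[m]}\langle e_{j',k}(x)-2\rangle}.$$
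Each of the $D$ coordinates lies in the interior of at most one slot, and there are $D+1$ colors. So some color has $e_{j,k}(x)\ge3$, and the denominator is at least $1$. Hence $\sum_j\beta_{j,k}=1$. Each $e_{j,k}$ is $A_k^2$-Lipschitz, and so each $\beta_{j,k}$ is $(m+1)A_k^2$-Lipschitz.

If $e_{j,k}(x)>0$, then $Q_{j,k}(x)$ is a point of the grid $A_k^{-1}\mathbb Z^D\cap[0,1]^D$. Give each grid point $p$ the code
$$c_k(p)=1+\sum_{d\in[D]}A_kp_d\,(A_k+1)^{d-1}.$$
The codes are distinct integers, and $1\le c_k(p)\le(A_k+1)^D\le R_k-1$.

### C.2 The recursion

Fix a color $j$ and drop it from the notation. Let $[z]_k$ be obtained by rounding the real and imaginary parts of $z$ to the nearest multiples of $R_k^{-2}$, with ties rounded down.

Put $h_0=0$. For $k\ge1$, write $z=h_{k-1}(Q_kx)$ and $e=e_k(x)$, and define $h_k(x)=z+s_k(x)$. Here $s_k(x)=0$ if $e=0$, and otherwise
$$s_k(x)=\langle e\rangle\big([z]_k-z\big)+R_k^{-3}\Big(\langle e-1\rangle\,c_k(Q_kx)+\mathrm i\,\beta_k(x)\Big).\tag{1}$$
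As $e$ increases, the value first slides to a grid vertex, then moves right by the code, and then moves up. We have $|s_k|\le2R_k^{-2}$.

Let $\Gamma(\eta)$ be the set of complex numbers whose real part or imaginary part lies in $\eta\mathbb Z$.

**Lemma 2.** If $e_k(x)\le2$, then $\beta_k(x)=0$ and $h_k(x)\in\Gamma(R_k^{-2})$. If $e_k(x)>2$, then
$$R_k^3\,h_k(x)\equiv c_k(Q_kx)+\mathrm i\,\beta_k(x)\pmod{R_k(\mathbb Z+\mathrm i\mathbb Z)}.$$
In both cases, $h_k(x)\in\Gamma(R_k^{-3})$.

*Proof.* We have $z\in\Gamma(R_k^{-2})$. This is clear for $k=1$, and for $k\geq 2$ it follows by induction because $R_{k-1}^{-3}=R_k^{-1}$.

If $e\le1$, then $h_k(x)$ lies on the segment from $z$ to $[z]_k$. Along this segment, one coordinate is a fixed multiple of $R_k^{-2}$. If $1<e\le2$, the imaginary part of $h_k(x)$ equals that of $[z]_k$. If $e>2$, the congruence is formula (1), and the real part of $h_k(x)$ is a multiple of $R_k^{-3}$. ∎

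### C.3 The limit

**Lemma 3.** Every $h_k$ is $1$-Lipschitz.

*Proof.* On the set $\{e_k>0\}$, both $z$ and $c_k(Q_kx)$ are locally constant. Also, $s_k$ tends to zero as $e_k$ does. By (1), $s_k$ is therefore Lipschitz with constant at most
$$3A_k^2R_k^{-2}\le\sigma_k:=3A_k^{-4}.$$

Let $L_k$ be the Lipschitz constant of $h_k$ along coordinate lines, so $L_0=0$. Let one coordinate vary within a level-$k$ slot while the others stay fixed. There are three cases.

- The slot does not have color $j$. Then $Q_k$ is constant by (Q2), so $h_k$ has slope at most $\sigma_k$.
- The slot has color $j$, and its cell has heir $j$. By (Q3), the slope is at most $(1+14m/A_k)L_{k-1}+\sigma_k$.
- The slot has color $j$, and its cell has another heir. For $k=1$, the slope is at most $\sigma_1$. For $k\ge2$, the cell lies in a level-$(k-1)$ slot of another color, and $q_k$ maps the cell into itself. The first case at level $k-1$ bounds the slope by $A_k\sigma_{k-1}+\sigma_k=3/A_{k-1}+\sigma_k$.

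Thus $L_k\le(1+14m/A_k)\max(L_{k-1},3/A_1)+\sigma_k$. We have $\prod_k(1+14m/A_k)\le2$ and $\sum_k\sigma_k\le1/A_1$, so $L_k\le8/A_1\le1/D$. Changing one coordinate at a time proves the lemma. ∎

By (Q1) and Lemma 3, $|h_k-h_{k-1}|\le1/A_k+2R_k^{-2}\le2/A_k$. Hence $h_k$ converges uniformly to a $1$-Lipschitz map $r_j$, and
$$|r_j-h_k|\le4/A_{k+1},\qquad |r_j|\le\sum_k2R_k^{-2}\le1 .$$

To compute $r_j(x)$ within $2^{-b}$, take the least $k\geq 1$ with $A_{k+1}\ge2^{b+3}$. Evaluate $h_k$ exactly at a rational point of the cube within $2^{-b-1}$ of $x$. Here $k=O(\log(b+2))$ and $\log A_k=O(b+\log m)$. The heir of a cell is found in one pass through the earlier levels. Each level of the recursion makes one recursive call and a bounded number of rational operations on its result. All numbers therefore have polynomial length, and $r_j$ is efficient.

### C.4 The reading rule

Fix $k$, and write $A=A_k$, $R=R_k$ and $\tau=2/R$. Given a number $\zeta$, reduce the real and imaginary parts of $R^3\zeta$ modulo $R$ into $[-\frac12,R-\frac12)$. Call the results $u$ and $v$.

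> If $v>\tau$ and the integer nearest to $u$ is a code $c_k(p)$, report $(p,v)$. Otherwise report nothing.

The point $p$ is found by expansion in base $A+1$, so the rule runs in the stated time. If $|\zeta|\le R^{-4}$, then $|v|\le\tau$ and there is no report.

Now suppose $|\zeta-r_j(x)|\le R^{-4}$. For $n>k$, unrolling the recursion gives
$$\big|h_n(x)-h_k(Q_{k+1}\cdots Q_nx)\big|\le\sum_{t>k}2R_t^{-2}\le4R^{-6}.$$
Let $x'$ be a limit point of $Q_{k+1}\cdots Q_nx$ as $n\to\infty$. Then $|r_j(x)-h_k(x')|\le4R^{-6}$, and so
$$|R^3\zeta-R^3h_k(x')|\le\tau .$$
By (Q1), each coordinate of $x'$ shares a level-$(k+1)$ cell with the same coordinate of $x$. Applying (Q1) once more, we get
$$\|x'-x\|\le A^{-3},\qquad\|Q_kx'-x\|\le A^{-1}.$$

Apply Lemma 2 at $x'$.

- If $e_k(x')\le2$, then $|u|\le\tau$ or $|v|\le\tau$. Since zero is not a code, there is no report. Also $\beta_k(x')=0$.
- If $e_k(x')>2$, then $|u-c_k(Q_kx')|\le\tau$ and $|v-\beta_k(x')|\le\tau$. Any report therefore has $p=Q_kx'$. If there is no report, then $\beta_k(x')\le2\tau$.

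This proves statement 1.

Count a missing report as weight zero. In both cases, the weight is within $2\tau\le1/A$ of $\beta_{j,k}(x')$. By the Lipschitz bound on $\beta_{j,k}$, it is within $(m+2)/A$ of $\beta_{j,k}(x)$. The numbers $\beta_{j,k}(x)$ sum to one over the colors. The total weight is thus within $m(m+2)/A\le2m^2/A$ of one, which is statement 2. ∎

## D Proof of Theorem 2

The identifiers are efficient and bounded by one, so $\Phi$ is efficient.

Given $b$, put $W=8m^2N2^b$, and let $k$ be least with $A_k\ge W$. Then $A_k\le W^3$, so $\log R_k=O(D(b+\log2DN))$. The decoder has four steps.

1. Use Fact 1 to find each of the $m$ zero-padded shadows within $R_k^{-4}$.
2. Apply the level-$k$ reading rule to all $mN$ numbers.
3. Join two reports if their points are at most $2/A_k$ apart.
4. In each connected component, choose one reported point. Output it with multiplicity equal to the total weight of the component, rounded to the nearest integer.

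Step 1 needs $O(DN(b+\log 2DN))$ bits of each coordinate of $\Phi(X)$. Every step takes polynomial time.

For correctness, fix matchings between the computed lists and the padded shadows. The padding gives no reports, so each report is attributed to one occurrence of an element of $X$. By Proposition 2, the reports of an occurrence $x$ have total weight within $2m^2/A_k\le1/(4N)$ of one. In particular, $x$ has at least one report. All its reports lie within $1/A_k$ of $x$, so they belong to a single component.

The components thus partition $X$. The weight of a component is within $1/4$ of the number of occurrences attributed to it, so step 4 finds that number exactly. A component has at most $mN$ reports. Its chosen point is therefore within $2mN/A_k\le2^{-b}$ of each of these occurrences.

The output is within $2^{-b}$ of $X$. Since $b$ is arbitrary, $\Phi$ is injective and $\Phi^{-1}$ is efficient. ∎

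## E Proofs of Theorem 3 and Its Corollaries

### E.1 Proof of Theorem 3

For part 1, define $\rho=f\circ\Phi^{-1}$ on the image $Z\subset[-N,N]^M$ of $\Phi$. The set $Z$ is compact and $\Phi^{-1}$ is continuous. Tietze's theorem gives a continuous extension when $f$ is continuous. Otherwise, extend arbitrarily.

For part 2, if $\rho$ is efficient then so is $\rho\circ\Phi$. Conversely, if $f$ is efficient, then $g=f\circ\Phi^{-1}$ is efficient on $Z$. It remains to extend $g$ efficiently.

For each $b\ge0$, consider the grid of mesh $2^{-P(D,N,b)}$ in $[-N,N]^M$, where $P$ is the precision polynomial of $g$. Assign to each grid point the output of the algorithm for $g$ at accuracy $2^{-b}$. Assign zero if the algorithm does not return a number within its time bound.

Let $g_b$ interpolate these values linearly on the standard triangulation of each grid cube, whose simplices correspond to orderings of the coordinates. Extend $g_b$ to $\mathbb R^M$ by clamping each coordinate to $[-N,N]$. This function has three properties.

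- Evaluating it takes one sort and $M+1$ runs of the algorithm.
- Its grid values have polynomial length, so its Lipschitz constant is at most $2^{\mathrm{poly}(D,N,b)}$.
- On $Z$ we have $|g_b-g|\le2^{-b}$. Indeed, every vertex of a simplex containing $z\in Z$ is a valid approximation of $z$.

Let $\chi_b$ clamp a number to $[-2^{1-b},2^{1-b}]$, and set
$$\rho=g_0+\sum_{b\ge0}\chi_b(g_{b+1}-g_b).$$
On $Z$ the clamps have no effect, so the series telescopes to $g$. On all of $\mathbb R^M$, the terms with index at least $n$ sum to at most $2^{2-n}$ in absolute value. The first $n$ terms can be evaluated in polynomial time and have Lipschitz constant at most $2^{\mathrm{poly}(D,N,n)}$. Hence $\rho$ is efficient. ∎

### E.2 Proof of Corollary 1

We first show that an efficient real function $g$ on $[0,1]^n$ has a ReLU approximation of polynomial size with uniform error $2^{-b}$. Taking medians to repair rounding errors follows an idea of Lu et al. (2021).

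Let $\delta=2^{-P}$ be the required input accuracy, and let $\gamma=1/(2n+1)$. For each shift $a\in\{0,\dots,2n\}$, put $y_d=x_d/\delta+a\gamma$. Call the shift *good* if every $y_d$ has fractional part at most $1-\gamma$. Each coordinate rules out at most one shift, so at least $n+1$ shifts are good.

For a good shift, the binary digits of $\lfloor y_d\rfloor$ are computed exactly by ReLU units. If $y<2^{t+1}$, its digit of weight $2^t$ is $\langle1+(y-2^t)/\gamma\rangle$, and we subtract that digit's contribution and continue. The point $(\delta\lfloor y_d\rfloor)_d$ is within $\delta$ of $x$. The algorithm for $g$, with dyadic output, is a polynomial-size Boolean circuit on these digits, and ReLU units simulate this circuit.

A majority of the $2n+1$ outputs are thus within $2^{-b}$ of $g(x)$. So is their median, which a network of maxima and minima computes.

Now choose $\eta=2^{-\mathrm{poly}(D,N,b)}\le1$ such that $\rho$ varies by at most $2^{-b-1}$ over distance $\eta$. Approximate each real coordinate of $\phi$ within $\eta/N$. After rescaling, approximate $\rho$ within $2^{-b-1}$ on $[-N-1,N+1]^M$. The two errors add up to at most $2^{-b}$. ∎

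### E.3 Proof of Corollary 2

Apply Theorem 2 to the multiset of the $N^K$ vectors
$$\big(l_{n_1}(T),\dots,l_{n_K}(T),T_{n_1\dots n_K}\big)\in[0,1]^{KL+D}.$$
From its encoding, recover it within any prescribed $\varepsilon\le2^{-s-3}$. Two recovered labels are at most $2^{-s}/4$ apart if they come from the same node, and at least $3\cdot2^{-s}/4$ apart otherwise. They therefore fall into $N$ recognizable groups.

Numbering these groups arbitrarily gives a tensor within $\varepsilon$ of a relabeling of $T$. Since $f$ is efficient and invariant, $f(T)$ is an efficient function of the encoding. The extension in Appendix E.1 applies to any subset of the bounding box, and it gives $\rho$ on the whole latent space. ∎
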